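\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PSet}{\mathcal{P}}

\begin{document}

\title{On the Characterization of Elicitable Risk Measures:\\ An Elementary Proof of the Kou--Peng Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of a theorem of Kou and Peng. The theorem concerns risk measures that obey five axioms modeled on Choquet expected utility. It says that such a risk measure is elicitable, in the sense of being the least minimizer of an expected score, exactly when it is a positive multiple of the mean or of a Value-at-Risk at a level in $(0,1]$. The proof mixes a three-point distribution with a point mass. This yields a multiplicative equation for the distortion function, which monotonicity alone is enough to solve. No derivative is taken, and no characterization of scoring functions is used.

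\medskip
\noindent\emph{Keywords}: elicitability, comonotonic independence, distortion function, Value-at-Risk
\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to explain, by an elementary argument, why so few risk measures have both a foundation in Choquet expected utility and a scoring function. The first property underlies insurance premium principles (\citet{WYP1997}) and is shared by Value-at-Risk (VaR) and expected shortfall. The second, called elicitability, allows competing forecasts to be ranked by their average scores (\citet{Gneiting2011}).

\citet[Theorem 2.1]{KP2016} prove that, under five axioms adapted from \citet{Schmeidler1986, Schmeidler1989} and up to scale, only the mean and VaR at a level in $(0,1]$ are least minimizers of an expected score. They represent the risk measure by a distortion function $h$ and then proceed in two stages. The first stage lists all $h$ for which the level sets of the risk measure are convex, a necessary condition due to \citet{Osband1985}. It is a long case analysis of the jumps and flat pieces of $h$. The second stage removes the members of the list that are not elicitable. It adapts the characterization of quantile scores in \citet{Thomson1979}.

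The closest work is \citet{WZ2015}, who build on an idea of \citet{Ziegel2016} to give the shortest earlier treatment of the first stage that we know of.\footnote{Our description of their argument, and the numbers we quote from it, follow their preprint of May 2014.} After disposing of two degenerate cases, they integrate a functional equation to show that $h$ is continuous and then continuously differentiable. They then differentiate the equation and study the set where $h'>0$. They define elicitability for set-valued functionals, so their argument does not replace the second stage. The classification is extended to signed Choquet integrals by \citet{WW2020}; the related property of quasi-convexity under mixtures is studied by \citet{Wakker1994} and \citet{WangWu2022}.

We simplify both stages. Kou and Peng, and Wang and Ziegel, start by mixing a \emph{two}-point distribution with the point mass at its own risk value. We let the distribution carry a third atom at that value from the outset. The extra parameter separates the variables in the resulting equation, so that $h$ can be read off as a power function before anything is known about its regularity. The second stage is replaced by one observation: if an elicitable risk measure has $h$ constant on $(0,v)$, then $h$ cannot jump at $v$ from the left. The representation by $h$ and the converse implication are also proved in full, so the argument relies on none of the cited results.

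Section \ref{sec:main} states the axioms and the theorem and outlines the proof. Section \ref{sec:comments} contains two comments. The proofs are in Appendices \ref{app:rep} and \ref{app:main}.

\section{Main Results}\label{sec:main}

\subsection{Axioms and Representation}

Fix a probability space that carries a random variable $U$ uniform on $[0,1]$. Let $\X$ be any set of random variables, interpreted as losses, that contains every almost surely bounded one. A risk measure is a map $\rho:\X\to\R$. We call $X$ and $Y$ comonotonic when $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\geq0$ for all $\omega,\omega'$, and we write $X^M:=\min(\max(X,-M),M)$. The axioms of \citet{KP2016} are the following.

\medskip
\noindent\textbf{Axiom A1} (comonotonic independence). If $X,Y,Z$ are pairwise comonotonic, $\rho(X)<\rho(Y)$, and $0<\lambda<1$, then $\rho(\lambda X+(1-\lambda)Z)<\rho(\lambda Y+(1-\lambda)Z)$.

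\noindent\textbf{Axiom A2} (monotonicity). $X\leq Y$ implies $\rho(X)\leq\rho(Y)$.

\noindent\textbf{Axiom A3} (standardization). There is $s>0$ with $\rho(x)=sx$ for every constant $x$.

\noindent\textbf{Axiom A4} (law invariance). $\rho(X)$ depends only on the distribution $F_X$ of $X$.

\noindent\textbf{Axiom A5} (continuity). For each $X\in\X$, $\rho(X^M)\to\rho(X)$ as $M\to\infty$.
\medskip

In view of Axiom A4 we also write $\rho(F_X)$ for $\rho(X)$. A distortion function is a nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$; it may be discontinuous. Its dual is the distortion function
\[
g(q):=1-h(1-q).
\]
The next lemma is a form of the representation in \citet{Schmeidler1986} and \citet[Lemma 2.1]{KP2016}.

\begin{lemma}\label{lem:rep}
Suppose that $\rho$ satisfies Axioms A1--A5 with $s=1$. Then $h(p):=\rho(1_{\{U\leq p\}})$ is a distortion function, and
\begin{equation}\label{eq:rep}
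\rho(X)=\lim_{M\to\infty}\left[-M+\int_{-M}^{M}h(P(X>x))\,dx\right],\qquad X\in\X.
\end{equation}
\end{lemma}
\begin{proof} The proof is in Appendix \ref{app:rep}. \end{proof}

Let $\delta_x$ be the point mass at $x$. For $a,b,p,q\geq0$ with $p+q\leq1$, formula \eqref{eq:rep} gives
\begin{equation}\label{eq:three}
\rho\big(p\,\delta_b+q\,\delta_{-a}+(1-p-q)\,\delta_0\big)=b\,h(p)-a\,g(q).
\end{equation}

\subsection{Elicitability}

Put $\PSet:=\{F_X\mid X\in\X\}$. This class contains all distributions with finite support. We use the definition of \citet{KP2016}, which asks for no continuity or smoothness of the score.

\begin{definition}\label{def:elic}
The risk measure $\rho$ is elicitable with respect to $\PSet$ if there is a score $S:\R^2\to\R$ such that, for each $F\in\PSet$, the expected score $L(x,F):=\int S(x,y)\,dF(y)$ exists and is finite for all $x$, and $\rho(F)$ is the least minimizer of $L(\cdot,F)$.
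\end{definition}

For such a score, $t=\rho(F)$ holds if and only if
\begin{equation}\label{eq:ineq}
L(t,F)\leq L(x,F)\ \text{ for all } x,\ \text{ with strict inequality when } x<t.
\end{equation}

\subsection{Main Result}

For $\alpha\in(0,1]$, let $\VaR_\alpha(X):=\inf\{x\mid F_X(x)\geq\alpha\}$. The median shortfall at level $\alpha$ is $\VaR_{(1+\alpha)/2}$, so it falls under case (i) below.

\begin{theorem}[Kou and Peng]\label{thm:main}
Suppose that $\rho:\X\to\R$ satisfies Axioms A1--A5. Then $\rho$ is elicitable with respect to $\PSet$ if and only if either
\begin{itemize}
\item[(i)] there is $\alpha\in(0,1]$ such that $\rho(X)=s\,\VaR_\alpha(X)$ for all $X\in\X$; or
\item[(ii)] every $X\in\X$ is integrable and $\rho(X)=s\,E[X]$.
\end{itemize}
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app:main}. \end{proof}

Kou and Peng display the two cases with the normalization $s=1$. Nothing is lost by it: if $S(x,y)$ is a score for $\rho$ and $c>0$, then $S(x/c,y)$ is a score for $c\rho$.

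Here is the idea of the proof. With $a=h(p)$ and $b=g(q)$, the distribution in \eqref{eq:three} has risk zero. Mixing it with $\delta_0$ multiplies $p$ and $q$ by a common factor $\lambda$, and by \eqref{eq:ineq} the risk stays zero. Where the denominators are positive, this says that
\[
\frac{h(\lambda p)}{h(p)}=\frac{g(\lambda q)}{g(q)},\qquad p+q\leq1.
\]
The left side is free of $q$ and the right side is free of $p$. Apart from step functions, $h$ and $g$ must therefore be multiples of the same power, and $h(p)+g(1-p)=1$ forces $h(p)=p$. Among the step functions, the rule that the \emph{least} minimizer is reported leaves only those of VaR.

\section{Comments}\label{sec:comments}

\subsection{Convex Level Sets}

Convexity of the level sets is all that is needed for property (a) in Lemma \ref{lem:two}. The proof of Lemma \ref{lem:solve} uses the other property, (b), only to discard solutions that it has already found. Read without (b), the same lines show that convex level sets leave three possibilities: $h$ equals $0$ to the left and $1$ to the right of some point of $[0,1]$; $h$ is constant on $(0,1)$; or $h$ is the identity. This is the necessity part of the classification in \citet[Theorem B.1]{KP2016}. So the argument also covers the part of the problem treated by \citet{WZ2015}.

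\subsection{Unbounded Losses}

The integrability in case (ii) comes from elicitability and not from the axioms. To see this, let $C$ be standard Cauchy, let $\X$ consist of all $aC+Y$ with $a\in\R$ and $Y$ almost surely bounded, and set $\rho(aC+Y):=E[Y]$. By symmetry and dominated convergence, $\rho(X)=\lim_M E[X^M]$ on $\X$. This formula and linearity give Axioms A1--A5 with $h(p)=p$, although $C$ has no mean. For this reason Appendix \ref{app:main} includes a short step that derives integrability from the score.

\appendix

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

The argument is standard and is included for completeness; compare \citet{Schmeidler1986} and Proposition 2.3 in the preprint of \citet{WZ2015}.

\begin{proof}
Axioms A2--A4 show that $h$ is a distortion function and that $\rho(1_A)=h(P(A))$ for every event $A$.

Let $X,Z$ be bounded and comonotonic, and let $0<\lambda<1$. A constant is comonotonic with every random variable. So for constants $x>\rho(X)$ and $z>\rho(Z)$, Axiom A3 and two uses of Axiom A1 give
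\[
\rho(\lambda X+(1-\lambda)Z)<\rho(\lambda x+(1-\lambda)Z)<\lambda x+(1-\lambda)z.
\]
For $x<\rho(X)$ and $z<\rho(Z)$ both inequalities are reversed. Hence $\rho(\lambda X+(1-\lambda)Z)=\lambda\rho(X)+(1-\lambda)\rho(Z)$. Taking $Z=0$ gives positive homogeneity, and then taking $\lambda=1/2$ gives $\rho(X+Z)=\rho(X)+\rho(Z)$.

Now fix $X\in\X$, $M>0$, and an integer $n\geq1$. Put $\epsilon:=2M/n$ and
\[
Y:=-M+\epsilon\sum_{k=1}^n1_{\{X>-M+k\epsilon\}},\qquad\text{so that}\quad Y\leq X^M\leq Y+\epsilon.
\]
Nondecreasing functions of $X$ are comonotonic, so the previous paragraph and Axiom A2 yield
\[
\rho(Y)=-M+\epsilon\sum_{k=1}^nh(P(X>-M+k\epsilon)),\qquad \rho(Y)\leq\rho(X^M)\leq\rho(Y)+\epsilon.
\]
The sum is a Riemann sum of a monotone function. Letting $n\to\infty$ shows that $\rho(X^M)$ equals the bracket in \eqref{eq:rep}, and Axiom A5 finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

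As noted after the theorem, we may assume that $s=1$. We first draw two consequences from elicitability.\footnote{The case $p+q=1$ of (a) is the equation from which Kou and Peng start, and is equation (3.3) of Wang and Ziegel. Kou and Peng use the limit argument for (b) at the endpoint $v=1$, to exclude combinations of the essential infimum and supremum. They also reach a multiplicative relation for $g$, but near the end of their classification and after proving continuity.}

\begin{lemma}\label{lem:two}
Let $\rho$ and $h$ be as in Lemma \ref{lem:rep}, and let $g$ be the dual of $h$. If $\rho$ is elicitable with respect to $\PSet$, then:
\begin{itemize}
\item[(a)] $h(\lambda p)\,g(q)=h(p)\,g(\lambda q)$ whenever $0<\lambda<1$, $p,q\geq0$, and $p+q\leq1$;
\item[(b)] if $0<v\leq1$ and $h$ equals a constant $c$ on $(0,v)$, then $h(v)=c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $F$ be the distribution in \eqref{eq:three} with $a=h(p)$ and $b=g(q)$. Then $\rho(F)=0=\rho(\delta_0)$. The inequalities \eqref{eq:ineq} with $t=0$ hold for $F$ and for $\delta_0$, and hence for their mixtures. By \eqref{eq:three} again,
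\[
0=\rho(\lambda F+(1-\lambda)\delta_0)=g(q)\,h(\lambda p)-h(p)\,g(\lambda q).
\]

(b) Let $F_p:=p\delta_1+(1-p)\delta_0$, so that $\rho(F_p)=h(p)$. For every $x$ and $0<p<v$ we have $L(c,F_p)\leq L(x,F_p)$. Both sides are affine in $p$, so this also holds at $p=v$. Thus $c$ minimizes $L(\cdot,F_v)$, and the least minimizer $h(v)$ is at most $c$. Monotonicity gives $h(v)\geq c$.
\end{proof}

These two properties are enough to find $h$.

\begin{lemma}\label{lem:solve}
A distortion function $h$ with properties (a) and (b) is either $h(p)=1_{\{p>1-\alpha\}}$ for some $\alpha\in(0,1]$, or $h(p)=p$.
\end{lemma}

\begin{proof}
If $h$ takes only the values $0$ and $1$, then by (b) its zero set is a closed interval $[0,1-\alpha]$, and $\alpha>0$ because $h(1)=1$.

Otherwise, take any $v$ with $0<h(v)<1$, and put $m(\lambda):=g(\lambda(1-v))/g(1-v)$ for $0<\lambda<1$. This function is nondecreasing with values in $[0,1]$. By (a) with $q=1-v$,
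\[
h(\lambda p)=m(\lambda)\,h(p),\qquad 0\leq p\leq v.
\]
Computing $h(\lambda\mu v)$ in one step and in two gives Cauchy's equation $m(\lambda\mu)=m(\lambda)m(\mu)$. Hence $m(2^{-t})=m(1/2)^t$ for rational $t>0$, and by monotonicity for all $t>0$. That is, $m(\lambda)=\lambda^r$ for some $r\in[0,\infty]$, where $\lambda^\infty:=0$. Therefore
\begin{equation}\label{eq:power}
h(\lambda v)=\lambda^r\,h(v),\qquad g(\lambda(1-v))=\lambda^r\,g(1-v),\qquad 0<\lambda<1.
\end{equation}
If $r=\infty$, then $h$ vanishes on $(0,v)$ but not at $v$. If $r=0$, then $h$ equals $h(v)$ on $(0,1)$ but not at $1$. Both contradict (b), so $0<r<\infty$.

By \eqref{eq:power} and monotonicity, $h$ and $g$ are now positive on $(0,1)$; that is, $0<h<1$ there. So \eqref{eq:power} holds for every $v\in(0,1)$. The exponent does not depend on $v$, since $2^{-r}=h(p/2)/h(p)$ for all small $p>0$. Consequently $h(p)/p^r$ and $g(q)/q^r$ are constants $A$ and $B$ on $(0,1)$, and
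\[
Ap^r+B(1-p)^r=h(p)+g(1-p)=1,\qquad 0<p<1.
\]
Letting $p\to1$ and $p\to0$ gives $A=B=1$, and $p=1/2$ then gives $r=1$.
\end{proof}

It remains to pass from $h$ back to $\rho$ and to exhibit the scores.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Necessity.} Let $S$ be a score for $\rho$. Lemmas \ref{lem:two} and \ref{lem:solve} leave two cases.

If $h(p)=1_{\{p>1-\alpha\}}$, then $h(P(X>x))=1_{\{x<\VaR_\alpha(X)\}}$, and \eqref{eq:rep} gives $\rho(X)=\VaR_\alpha(X)$.

If $h(p)=p$, then \eqref{eq:rep} reads $\rho(X)=\lim_ME[X^M]$, and we only need to show that each $X\in\X$ is integrable. Put $D(y):=S(0,y)-S(1,y)$. Since $\rho(\delta_1)=1$, \eqref{eq:ineq} gives $D(1)>0$. For $y<0$ the distribution $(\delta_y+|y|\delta_1)/(1+|y|)$ has mean zero, so \eqref{eq:ineq} gives $|y|\,D(1)\leq-D(y)$. As $D(X)$ is integrable by Definition \ref{def:elic}, so is the negative part of $X$. Since $\lim_ME[X^M]$ is finite, monotone convergence shows that the positive part is integrable too.

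\emph{Sufficiency.} We use the classical scores for means and quantiles (see \citet{Gneiting2011}), shifted by a function of $y$ so that no further moments are needed.

In case (ii), take $S(x,y):=x^2-2xy$. Then $L(x,F_X)=x^2-2xE[X]$, whose only minimizer is $E[X]$.

In case (i), take $S(x,y):=\int_0^x(1_{\{y\leq u\}}-\alpha)\,du$, which is bounded in absolute value by $|x|$. For $F\in\PSet$ the number $t:=\VaR_\alpha(F)=\rho(F)$ is finite, and Fubini's theorem gives
\[
L(x,F)-L(t,F)=\int_t^x(F(u)-\alpha)\,du.
\]
The integrand is negative for $u<t$ and nonnegative for $u\geq t$. So the difference is positive for $x<t$ and nonnegative for $x\geq t$, which is \eqref{eq:ineq}.
\end{proof}

\end{document}
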